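# How Much Can a Reweighted Kernel Density Estimator Borrow from Its Neighbors?

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical likelihood kernel estimators let a small sample borrow from its neighbors by reweighting its own $n$ observations. Existing theory credits them with a second-order reduction in variance. We determine the best rate that any such reweighting can reach. Consider the Gaussian kernel and $\beta$-Hölder densities on the line that are supported in $[0,1]$ and may vanish. The worst-case $L_1$ error of the best nonnegative weights and bandwidths, chosen with full knowledge of the density, has exact order $n^{-\beta/(\beta+1)}$. With a common bandwidth the exponent stops at $3/4$. We give the exact orders in every $L_p$, $1\le p<\infty$. When the Hölder class is known, empirical likelihood with linear spline moments at sample quantiles attains the $L_1$ limit, up to the error of the borrowed information. Raw spatial moments and a common bandwidth suffice for $\beta\le2$. For $\beta>2$ we use the moments of a smooth pilot estimate and adaptive bandwidths, which may follow a clipped square-root law when $\beta\le6$. In a spatial model that allows common shocks, these results give a necessary and sufficient condition for reweighting to attain the minimax rate.

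## 1 Introduction

Many applications call for a separate density at each of many locations, while each location supplies only a short record. County crop yields are the leading example. Nearby densities resemble one another, so an estimator ought to borrow from its neighbors.

Wen, Wu and Leatham (2021) borrow through weights. They keep the kernels at the $n$ observations of the target location. The weights maximize the empirical likelihood subject to spline moments averaged over neighboring locations. A common bandwidth gives the Empirical Likelihood Kernel (ELK) estimator of Chen (1997). The square-root law of Abramson (1982) gives their Empirical Likelihood Adaptive Kernel (ELAK) estimator.

Their theorem treats a fixed number of known moments. It finds a variance reduction of order $n^{-1}$, which is negligible beside the error of the estimator. Their simulations suggest much more. The ELAK with linear splines lowers the total mean squared error of the ordinary kernel estimator by 42 to 49 percent, although adaptive bandwidths without weights raise it.

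Two questions follow. Can the weights improve the rate of convergence, and deliver the full benefit of pooling? And since all borrowed information must pass through $n$ randomly placed kernels, at what point do further neighbors stop helping? We answer both for univariate Hölder densities with bounded support and the Gaussian kernel.

First, we find the exact worst-case order of the smallest error that any weights and bandwidths can achieve, even when the density is known. This limit applies to every method of reweighting and every source of auxiliary information. For sufficiently smooth densities it is polynomially smaller with adaptive bandwidths than with a common bandwidth.

Second, we show that empirical likelihood with linear spline moments attains the limit in $L_1$. The number of moments may be as large as $n$. The borrowed information may be biased and may depend on the target sample in any way.

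Third, we compare the limit with the minimax rate of a spatial model. In $L_1$, a location can make full use of $N$ independent neighbors with the same density if and only if $N=O(n^{\beta/(\beta+1)})$.

The closest earlier work on moment-constrained kernel estimators is Chen (1997), Hall and Presnell (1999) and Oryshchenko and Smith (2019). It uses finitely many constraints and leaves the rate unchanged. Hjort et al. (2009) study likelihood ratios with $q=o(n^{1/3})$ constraints. Chen (2026) considers other ways of combining a tiny sample with a massive auxiliary one.

Turner et al. (2021) study weighted kernel estimators on $m$ points selected from a sample. They obtain a lower bound $(m\log n)^{-\beta}$ in addition to the usual minimax rate. Their estimators have no outside information, so the limits found here are hidden by sampling error. Positive quadrature on random nodes is studied by Hayakawa et al. (2022) and Neumayer et al. (2026), who measure integration error over classes of smooth integrands. On adaptive bandwidths without weights, see Hall (1992), McKay (1993) and Giné and Sang (2010).

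Our proofs borrow several ideas. The weights generalize the trapezoidal rule on random nodes (Yakowitz et al., 1978) and linear binning (Hall and Wand, 1996). We use the inequality of Glaeser (1963) for nonnegative functions, and Lemma A.2 is in the spirit of a lemma of Colombini et al. (1983). Correcting a mixing density to remove smoothing bias is familiar from Kruijer et al. (2010).

Section 2 gives the limits. Section 3 shows how empirical likelihood attains them, and Section 4 treats the spatial model. Section 5 concludes. All proofs are in the appendices.

## 2 Limits of Weighted Kernel Density Estimation

Let $\beta>0$ and $s=\lceil\beta\rceil-1$. Denote by $\Sigma=\Sigma(\beta,B)$ the set of probability densities that vanish outside $[0,1]$, are $s$ times differentiable on $\mathbb R$, and satisfy
$$|f^{(s)}(x)-f^{(s)}(y)|\le B|x-y|^{\beta-s},\qquad x,y\in\mathbb R .$$
The densities need not be bounded away from zero. The constants implied by $\lesssim$ and $\asymp$ depend only on $\beta$, $B$ and the loss exponent $p$. Lower bounds are stated for $B\ge B_0(\beta)$ and all sufficiently large $n$.

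Let $X_1,\dots,X_n$ be an i.i.d. sample from $f\in\Sigma$. Let $K$ be the standard normal density and $K_h=K(\cdot/h)/h$. A *weighted kernel estimator* has the form
$$\hat f(x)=\sum_{i=1}^n w_iK_{h_i}(x-X_i),\qquad w_i\ge0,\quad \sum_i w_i=1,\quad h_i>0. \tag{2.1}$$
The ELAK is of this form. So is the ELK, with $h_1=\dots=h_n$. No auxiliary information is better than knowledge of $f$, so the limit of the method is
$$R_p^{\rm ad}(n)=\sup_{f\in\Sigma}\Big\{E\inf_{w,h_1,\dots,h_n}\|\hat f-f\|_p^p\Big\}^{1/p}.$$
Define $R_p^{\rm com}(n)$ in the same way under the restriction $h_1=\dots=h_n$.

**Theorem 2.1.** *For every $\beta>0$ and $1\le p<\infty$,*
$$R_p^{\rm ad}(n)\asymp n^{-\min\left\{\frac{\beta}{\beta+1},\ \frac{2p+1}{3p}\right\}},\qquad R_p^{\rm com}(n)\asymp n^{-\min\left\{\frac{\beta}{\beta+1},\ \frac{2p+1}{3p+1}\right\}}.$$

**Remark 2.1.** Adaptive bandwidths improve the limit exactly when $\beta>2+1/p$. For $\beta=4$, the worst-case mean integrated squared errors have the following orders. The first two are classical.

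| Estimator | Order |
|---|---|
| Ordinary Gaussian kernel estimator | $n^{-4/5}$ |
| Best estimator based on the target sample alone | $n^{-8/9}$ |
| Best weights and common bandwidth, $f$ known | $n^{-10/7}$ |
| Best weights and adaptive bandwidths, $f$ known | $n^{-8/5}$ |

**Remark 2.2.** Each exponent comes from a different obstacle. Small modes that receive no observation give $\beta/(\beta+1)$, and this lower bound holds for every symmetric unimodal kernel. The gap in the sample around a zero of $f$ gives $(2p+1)/(3p)$. A common bandwidth must be narrow enough to resolve such a zero and wide enough to bridge the gaps in a sparse region. This conflict gives $(2p+1)/(3p+1)$.

## 3 Spline Moment Constraints That Attain the Limit

### Specification of moment functions

Fix $2\le q\le n$. Place knots at the sample quantiles
$$\tau_j=X_{(i_j)},\qquad i_j=1+\lfloor (j-1)(n-1)/(q-1)\rfloor,\qquad j=1,\dots,q.$$
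Let $\Lambda_j$ be the linear spline that equals one at $\tau_j$, equals zero at the other knots, and is constant on each side beyond the sample range. These functions sum to one. They span the usual linear truncated power basis, evaluated after clamping $x$ to $[\tau_1,\tau_q]$.

We represent the borrowed information by a random probability measure $Q$. The moment constraints are
$$\sum_{i=1}^n w_i\Lambda_j(X_i)=\int\Lambda_j\,dQ,\qquad j=1,\dots,q. \tag{3.1}$$
The empirical likelihood weights maximize $\prod_i nw_i$ over nonnegative solutions of (3.1).

**Remark 3.1.** The convex hull problem does not arise. Placing mass $\int\Lambda_j\,dQ$ at $\tau_j$ always solves (3.1). Suppose all these masses are positive. For each observation $X_i$ that is not a knot, give it a small weight $\eta$ and remove $\eta\Lambda_j(X_i)$ from every $\tau_j$. The constraints still hold and all weights are positive. Hence the empirical likelihood weights exist, are positive, and are unique by strict concavity.

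### Specification of bandwidths

Set
$$b=q^{-1/(\beta+1)},\qquad \varepsilon=b^\beta=q^{-\beta/(\beta+1)},\qquad\text{so that}\quad qb\varepsilon=1 .$$
For a pilot density $g\in\Sigma$, the clipped square-root law is
$$h_g(x)=b\,\varepsilon^{1/2}\{g(x)+\varepsilon\}^{-1/2}. \tag{3.2}$$
For very smooth densities we also need the scale on which $g+\varepsilon$ varies. Write $I(x,\rho)=[x-\rho,x+\rho]$ and define
$$r_g(x)=\max\Big\{\rho\le b:\ \max_{I(x,\rho)}(g+\varepsilon)\le2\min_{I(x,\rho)}(g+\varepsilon)\Big\}.$$
A smooth version is $\bar r_g(x)=\int\kappa\{(x-y)/r_g(y)\}\,dy$, where $\kappa(z)=(1-4z^2)_+^3$. The modified law is
$$h_g(x)=\bar r_g(x)\big[1+q\{g(x)+\varepsilon\}\bar r_g(x)\big]^{-1/2}. \tag{3.3}$$

**Theorem 3.1.** *Let $f\in\Sigma$ and $2\le q\le n$. Let $\hat f$ be given by (2.1), with any nonnegative weights that satisfy (3.1). The dependence of $Q$ and $g$ on the sample is unrestricted.*

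*(a) Suppose $\beta\le2$ and $h_i=b$ for all $i$. Then, for every $Q$,*
$$E\|\hat f-f\|_1\lesssim E\|K_b*Q-f\|_1+q^{-\beta/(\beta+1)} .$$

*(b) Suppose $\beta>2$. Let $g$ be a random element of $\Sigma$, and let $Q$ have density $(1-\varepsilon)g+\varepsilon1_{[0,1]}$. Put $h_i=h_g(X_i)$, with $h_g$ given by (3.3), or by (3.2) if $\beta\le6$. Then*
$$E\|\hat f-f\|_1\lesssim E\|g-f\|_1+q^{-\beta/(\beta+1)} .$$

**Remark 3.2.** With $q\asymp n$, the last term has the order of $R_1^{\rm ad}(n)$. No other weights or bandwidths improve it uniformly over $\Sigma$. Only nonnegativity and (3.1) are used, so the bounds also cover exponential tilting.

**Remark 3.3.** The square-root law enters for a reason different from Abramson's bias cancellation. Informally, the knots are $1/(qf)$ apart, and linear spline constraints leave a relative error of order $(qfh)^{-2}$. The absolute error is then $1/(q^2fh^2)$. This is constant in $x$ precisely when $h\propto f^{-1/2}$.

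## 4 Spatially Dependent Densities

Let $\mathcal L$ be a finite set of locations with a pseudometric $d$, which may be geographic or economic. We observe $n$ i.i.d. vectors $\{X_i(l')\}_{l'\in\mathcal L}$, one for each year. Fix $1\le p\le2$ and $\varrho\in[0,1]$. The model consists of all laws whose marginal densities $f_{l'}$ belong to $\Sigma$ and for which
$$\|f_{l'}-f_{l''}\|_p\le d(l',l''),\qquad |f_{l'l''}(x,y)-f_{l'}(x)f_{l''}(y)|\le\varrho^2\qquad(l'\ne l'').$$
Here $f_{l'l''}$ is the joint density of a pair of locations. A positive $\varrho$ permits shocks common to all locations.

The target is $f_l$ at a given location $l$. Let $N(\delta)$ count the locations within distance $\delta$ of $l$, including $l$, and put
$$\psi=\min_{\delta\ge0}\Big[\delta+\{nN(\delta)\}^{-\beta/(2\beta+1)}\Big]+\varrho\,n^{-1/2}.$$
At a minimizing $\delta$, take probability weights $\omega(l,l')\le e/N(\delta)$ on this neighborhood, with $\omega(l,l)>0$. Uniform weights qualify. By Jensen's inequality, so do the exponential weights of Wen et al., whose decay scale is the mean distance. The spatially smoothed moments are the moments of
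$$\hat Q=\sum_{l'}\omega(l,l')\,\mathbb P_{n,l'},$$
where $\mathbb P_{n,l'}$ is the empirical distribution at $l'$.

**Theorem 4.1.** *Measure risk by $(E\|\hat f-f_l\|_p^p)^{1/p}$, $1\le p\le2$. Uniformly over $\mathcal L$, $d$ and $\varrho$, the minimax risk has order*

*(i) $\psi$ among all estimators;*

*(ii) $\psi+R_p^{\rm ad}(n)$ among estimators (2.1) centered at $X_1(l),\dots,X_n(l)$, with weights and bandwidths that may depend on all the data;*

*(iii) $\psi+R_p^{\rm com}(n)$ among those in (ii) that have a common bandwidth.*

*For $p=1$ and a suitable $q$, the order in (ii) is attained by the empirical likelihood estimators of Theorem 3.1. They use $Q=\hat Q$ when $\beta\le2$, and a pilot $g$ computed from $\hat Q$ when $\beta>2$.*

**Remark 4.1.** Part (i) is a standard calculation and serves as the benchmark. Reweighting matches it if and only if $\psi\gtrsim R_p^{\rm ad}(n)$. For $p=1$, this condition takes the following forms.

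- For $N$ locations at distance zero and $\varrho=0$, it is $N\lesssim n^{\beta/(\beta+1)}$.
- For a regular grid of $L$ points in the unit square, with $\varrho=0$ and $d$ the Euclidean distance raised to a power $\alpha\in(0,1]$, it is $L=O(n^{(1+2/\alpha)\beta/(\beta+1)})$.
- If $\varrho$ is bounded away from zero and $\beta\ge1$, it always holds. A common bandwidth then suffices as well.

## 5 Concluding remarks

With a growing number of spline moments, empirical likelihood weights change the rate of a kernel estimator. In $L_1$ they deliver the benefit of complete pooling down to a definite limit, which no estimator of the form (2.1) passes. For $\beta>3$, reaching that limit requires adaptive bandwidths.

The limits are worst-case orders over a class of densities that may vanish. Particular densities, and classes bounded away from zero, may permit faster rates. Our explicit estimators use the parameters of the Hölder class. They differ from those of Wen et al. in the number of knots, the clamping of the splines, the bandwidth tuning and, for $\beta>2$, the pilot smoothing of the moments. We have not studied their finite sample behavior.

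## Appendices

### Preliminary lemmas

Fix $q$, $b$ and $\varepsilon$ as in Section 3. For $f\in\Sigma$ write $F=f+\varepsilon$, $r=r_f$ and $\bar r=\bar r_f$. The condition defining $r$ passes to subintervals, so $r$ is 1-Lipschitz. Points $y$ that contribute to $\bar r(x)$ therefore satisfy $r(y)\asymp r(x)$. It follows that $\bar r\asymp r$ and $|\bar r^{(j)}|\lesssim r^{1-j}$ for $j=1,2$.

Let $Mu$ be the Hardy–Littlewood maximal function and $p'$ the exponent conjugate to $p$. We use three standard facts (Stein, 1970): $|u|\le Mu$ almost everywhere; $K_t*|u|\le Mu$ for every $t>0$; and $\|Mu\|_{p'}\lesssim\|u\|_{p'}$ for $1<p'\le\infty$.

**Lemma A.1.** *If $\beta\le2$, then $r\asymp b$. If $\beta>2$, then for every $x$:*

*(i) $|f^{(j)}|\lesssim F(x)/r(x)^j$ on $I(x,2r(x))$, for $j=1,2$;*

*(ii) $r\asymp r(x)$ on $I(x,r(x))$;*

*(iii) if $r(x)<b$, then $|f'|\gtrsim F(x)/r(x)$ on a subset of $I(x,r(x))$ of measure $\gtrsim r(x)$.*

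*Proof.* If $\beta\le1$, then $|F(y)-F(x)|\le\varepsilon/3$ for $|y-x|\le cb$. If $1<\beta\le2$, moving a distance $b$ downhill gives $0\le f(x)-b|f'(x)|+B\varepsilon$. Hence $|(\log F)'|\lesssim1/b$. In both cases $r\gtrsim b$.

Let $\beta>2$. Suppose $\varphi$ has $\beta$-Hölder constant at most $2B$, and let $\rho\le b$. Comparing $\varphi$ with its Taylor polynomial and using equivalence of norms on polynomials gives
$$\rho^j\sup_{I(x,2\rho)}|\varphi^{(j)}|\lesssim\sup_{I(x,\rho)}|\varphi|+\varepsilon,\qquad j=1,2. \tag{A.1}$$
This proves (i). For $y\in I(x,r(x))$ we have $F(y)\ge F(x)/2$, so (i) gives $r(y)\gtrsim r(x)$. The Lipschitz property gives $r(y)\le2r(x)$. If $r(x)<b$, the maximum of $F$ on $I(x,r(x))$ is twice its minimum. The integral of $|f'|$ there is then at least $F(x)/2$, and (iii) follows from (i). ∎

For $\beta>2$, part (ii) and Fubini's theorem show that every $\Psi\ge0$ satisfies
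$$\int\frac1{r(x)}\int_{I(x,r(x))}\Psi(y)\,dy\,dx\lesssim\int\Psi. \tag{A.2}$$

**Lemma A.2.** *With all integrals taken over $[-1,2]$:*

*(a) $\int\min\{F,1/(qr)\}^p\lesssim\varepsilon^p+q^{-(2p+1)/3}$ for every $\beta>0$;*

*(b) $\int\min\{F,\varepsilon b^2/r^2\}\lesssim\varepsilon$ if $2<\beta\le6$;*

*(c) $\int(b^2f''/2-f)_+^p\lesssim\varepsilon^p$ if $2<\beta\le2+1/p$.*

*Proof.* For $\beta\le2$, part (a) follows from $r\asymp b$. Let $\beta>2$.

We first cover $[0,1]$ by consecutive intervals, starting at zero. Given a left endpoint $a<1$, the right endpoint is the infimum of all $t\ge a+b$ such that $[a,t]$ contains at least $s-1$ distinct zeros of $f''$. Since $f''=0$ on $[1,\infty)$, the lengths $\ell_J\ge b$ of these intervals sum to at most 2. Consequently,
$$\sum_J\ell_J^{\gamma}\lesssim\max(1,b^{\gamma-1})\qquad\text{for fixed }\gamma\ge0. \tag{A.3}$$

Fix one interval $J$, and write $\ell=\ell_J$ and $\mu=\ell^{\beta-2}$. By Rolle's theorem, each of $f'',\dots,f^{(s)}$ has a zero in every neighborhood of $J$. Integrating the Hölder condition gives $|f''|\lesssim\mu$ within distance $\ell$ of $J$. Nonnegativity of $f$ and Taylor's formula then give
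$$|f'(x)|\lesssim f(x)/\rho+\rho\mu,\qquad x\in J,\quad 0<\rho\le\ell. \tag{A.4}$$
If $\ell>b$, then $f''$ has at most $s-2$ zeros inside $J$. In that case $J$ splits into at most $2s$ pieces on which both $f$ and $f'$ are monotone.

Where $r=b$, the integrands in (a) and (b) are at most $\varepsilon^p$ and $\varepsilon$. On $\{r<b\}$, Lemma A.1(iii) and (A.2) bound the integrals by constant multiples of
$$\int_0^1\min\Big\{F,\frac{|f'|}{qF}\Big\}^p\qquad\text{and}\qquad\int_0^1\min\Big\{F,\frac{\varepsilon b^2f'^2}{F^2}\Big\}.$$
At points of $J$ with $F\ge\ell^\beta$, (A.4) with $\rho=\ell$ gives $|f'|/F\lesssim1/b$. The integrands are again $\lesssim\varepsilon^p$ and $\lesssim\varepsilon$. The remaining points have $\varepsilon\le F<\ell^\beta$, which forces $\ell>b$. There, (A.4) with $\rho=(F/\mu)^{1/2}$ gives $|f'|\lesssim(\mu F)^{1/2}$. We substitute $v=F$ on each monotone piece.

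In (a), the remaining points of $J$ contribute at most a constant times
$$\frac1q\int_\varepsilon^{\ell^\beta}\min\{v,\ q^{-1}(\mu/v)^{1/2}\}^{p-1}\,\frac{dv}v .$$
For $p=1$ this equals $(\beta/q)\log(\ell/b)\le\beta\varepsilon\ell$, which sums to $O(\varepsilon)$. For $p>1$ it is $\lesssim q^{-(2p+1)/3}\ell^\gamma$, with $\gamma=(\beta-2)(p-1)/3$. Since $q^{-(2p+1)/3}b^{\gamma-1}=\varepsilon^p$, (A.3) proves (a).

In (b), we bound the minimum both by its second entry and by the geometric mean of its entries. The contribution of $J$ is at most a constant times
$$\int_0^\infty\min\{b\varepsilon^{1/2}v^{-1/2},\ \varepsilon b^2\mu^{1/2}v^{-3/2}\}\,dv\lesssim(\varepsilon b^2)^{3/4}\ell^{(\beta-2)/4}.$$
For $\beta\le6$, (A.3) bounds the sum by a constant times $(\varepsilon b^2)^{3/4}b^{(\beta-6)/4}=\varepsilon$.

In (c), the integrand is $\lesssim\varepsilon^p$ on intervals with $\ell=b$. Suppose $\ell>b$. Where the integrand is positive we have $f\lesssim b^2\mu$, so $|f'|\le Cb\mu$ by (A.4) with $\rho=b$. By piecewise monotonicity of $f'$, the contribution of $J$ is at most a constant times
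$$(b^2\mu)^{p-1}b^2\int_{J\cap\{|f'|\le Cb\mu\}}|f''|\lesssim b^{2p+1}\ell^{p(\beta-2)}.$$
As $p(\beta-2)\le1$, (A.3) bounds the sum by $C\varepsilon^p$. ∎

Call a positive $C^2$ function $h$ *regular* if $|h^{(j)}|\lesssim h/r^j$ for $j=1,2$. A regular $h$ is comparable to $h(y)$ on $I(y,r(y)/2)$. Constants are regular. For $\beta>2$, so are (3.2) and (3.3) with $g=f$, by Lemma A.1(i).

For a measure or density $Q$ and a test function $u\in L_{p'}$, define
$$S_hQ(x)=\int K_{h(y)}(x-y)\,dQ(y),\qquad V(y)=(K_{h(y)}*u)(y).$$
Then $\int u\,S_hQ=\int V\,dQ$.

**Lemma A.3.** *If $\beta>2$ and $h$ is regular, then*
$$\|S_hf-f\|_p\lesssim\|F\min(1,h^2/r^2)\|_{L_p[-1,2]} .$$

*Proof.* Put $\varphi_y(x)=f(x)\kappa\{(x-y)/r(y)\}/\bar r(x)$, so that $f=\int\varphi_y\,dy$. Fix $y$ and write $F_0,r_0,h_0$ for the values of $F,r,h$ at $y$. The function $\varphi_y$ is supported in $I_y=I(y,r_0/2)$ and satisfies $|\varphi_y^{(j)}|\lesssim F_0r_0^{-1-j}$ for $j\le2$. We claim that
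$$\Big|\int\varphi_y\,(V-u)\Big|\lesssim F_0\min(1,h_0^2/r_0^2)\,\frac1{r_0}\int_{I_y}Mu. \tag{A.5}$$
The bound with the first entry of the minimum follows from $|V|,|u|\le Mu$.

For the second, set $H(x,z)=\varphi_y(x)K_{h(x)/h_0}(z)$. A change of variables gives
$$\int\varphi_yV=\iint H(x-h_0z,z)\,u(x)\,dz\,dx .$$
Expand $H$ in its first argument. The constant term integrates to $\int\varphi_yu$. The linear term vanishes because $H$ is even in $z$. Since $|\partial_x^2H|\lesssim F_0r_0^{-3}1_{I_y}(x)e^{-cz^2}$, the remainder is at most a constant times
$$\frac{F_0h_0^2}{r_0^3}\int_0^1\!\!\int_{I_y}\!\int z^2e^{-cz^2}|u(x+\theta h_0z)|\,dz\,dx\,d\theta\lesssim\frac{F_0h_0^2}{r_0^3}\int_{I_y}Mu .$$
This proves (A.5).

Now integrate (A.5) over the $y$ for which $I_y$ meets $[0,1]$. On $I_y$, the functions $F,r,h$ are comparable to $F_0,r_0,h_0$. Fubini's theorem gives
$$\Big|\int u\,(S_hf-f)\Big|\lesssim\int_{-1}^2F\min(1,h^2/r^2)\,Mu .$$
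Duality and the maximal inequality complete the proof. ∎

The knots divide $\mathbb R$ into cells that are closed on the left and open on the right. Two of them are unbounded. Let $D(y)\le\infty$ be the total length of the cell containing $y$ and its adjacent cells. Define
$$\Pi V=\sum_jV(\tau_j)\Lambda_j,\qquad k=\min(h,r),\qquad Z=F\min(1,D^2/k^2)\,1_{[0,1]} .$$

**Lemma A.4.** *(a) Let $h$ be regular and $D(y)\le k(y)/2$. On the cell containing $y$ and its adjacent cells,*
$$|V-\Pi V|\lesssim\{D(y)/k(y)\}^2\,Mu(y).$$

*(b) Let $h=b$, or let $\beta>2$ and $h$ be given by (3.2) or (3.3) with $g=f$. Then*
$$(E\|Z\|_p^p)^{1/p}\lesssim\varepsilon+q^{-(2p+1)/(3p)} .$$

*Proof.* (a) Differentiating the Gaussian kernel in its location and scale gives
$$|V''(x)|\lesssim\{h(x)^{-2}+r(x)^{-2}\}\,(K_{2h(x)}*|u|)(x).$$
For $|x-y|\le k(y)/2$, this is $\lesssim k(y)^{-2}Mu(y)$. The error bound for linear interpolation proves (a).

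(b) Where $f<3\varepsilon$ we have $Z\le4\varepsilon$. Let $f(y)\ge3\varepsilon$, so that $f\ge F(y)/4$ on $I(y,r(y))$.

Consecutive knots differ in rank by at most $3n/q$. An interval with fewer than two knots therefore contains at most $6n/q$ observations. Let $T\subset I(y,r(y))$ be a fixed open interval of length $t$. Its count is binomial with mean at least $nF(y)t/4$. Chernoff's bound when $qF(y)t\ge48$, and the trivial bound otherwise, give
$$P(T\text{ contains fewer than two knots})\lesssim e^{-qF(y)t/32}. \tag{A.6}$$
If $(y-t,y)$ and $(y,y+t)$ each contain two knots, then $D(y)\le2t$. Since $k\le r$, integration of (A.6) yields
$$\{EZ(y)^p\}^{1/p}\lesssim F\min\{1,(qFk)^{-2}\}.$$

For $h=b$ we have $k=r$, and the right side is at most $\min\{F,1/(qr)\}$. For (3.2) it is at most this quantity plus $F(qFh)^{-2}=\varepsilon$. For (3.3), put $m=qFr$. Then $k\asymp h$ and $(qFh)^{-2}\asymp(1+m)/m^2$, so the right side is again $\lesssim\min\{F,1/(qr)\}$. Lemma A.2(a) finishes the proof. ∎

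Under (3.3) we have $Fh^2/r^2\asymp\min\{F,1/(qr)\}$. Under (3.2) we have $Fh^2/r^2=\varepsilon b^2/r^2$. Lemmas A.2 and A.3 therefore give, for $\beta>2$ and $h=h_f$,
$$\begin{aligned}\|S_hf-f\|_p&\lesssim\varepsilon+q^{-(2p+1)/(3p)}&&\text{under (3.3)},\\ \|S_hf-f\|_1&\lesssim\varepsilon&&\text{under (3.2), if }\beta\le6.\end{aligned} \tag{A.7}$$
For $p=1$, the term $q^{-(2p+1)/(3p)}=q^{-1}$ is at most $\varepsilon$.

### Proof of Theorem 2.1

*Upper bounds.* Take $q=n$, so that every observation is a knot. Let $h$ be as in Lemma A.4(b). Let $\varphi$ be supported in $[0,1]$, with $0\le\varphi\lesssim F$. Define
$$w_j^0=\int_{\{D\le k/2\}}\Lambda_j\varphi,\qquad W=\sum_jw_j^0,\qquad \hat f^0=\sum_jw_j^0K_{h(\tau_j)}(\cdot-\tau_j).$$
By Lemma A.4(a),
$$\Big|\int u\,(\hat f^0-S_h\varphi)\Big|\le\int_{\{D\le k/2\}}|\Pi V-V|\,\varphi+\int_{\{D>k/2\}}|V|\,\varphi\lesssim\int Z\,Mu .$$
Hence $\|\hat f^0-S_h\varphi\|_p\lesssim\|Z\|_p$. Also $|W-\int\varphi|\lesssim\|Z\|_1\le\|Z\|_p$.

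If $W\ge1/2$, use the estimator $\hat f^0/W$. Its error is at most $2\|\hat f^0-f\|_p+2|W-1|\,\|f\|_p$. If $W<1/2$, use equal weights and bandwidth one. The error is then $\lesssim1\lesssim|W-1|$. In either case the error is at most a constant times
$$\|Z\|_p+\|S_h\varphi-f\|_p+\Big|\int\varphi-1\Big|. \tag{A.8}$$
Lemma A.4(b) controls the first term. It remains to choose $\varphi$ and $h$.

For $\beta\le2$, take $\varphi=f$ and $h=b$. Then $\|K_b*f-f\|_p\lesssim\varepsilon$, which proves both upper bounds.

For $\beta>2$ and adaptive bandwidths, take $\varphi=f$ and the law (3.3), and apply (A.7).

For a common bandwidth and $2<\beta\le2+1/p$, take $h=b$ and $\varphi=(f-b^2f''/2)_+$. The inequality
$$0\le f(x+b)+f(x-b)\le2f(x)+b^2f''(x)+C\varepsilon$$
shows that $\varphi\lesssim F$. Taylor's formula gives $\|K_b*(f-b^2f''/2)-f\|_p\lesssim\varepsilon$. By Lemma A.2(c) and $\int f''=0$, the last two terms of (A.8) are $\lesssim\varepsilon$. For larger $\beta$, use the inclusion $\Sigma(\beta,B)\subset\Sigma(2+1/p,B')$.

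*Small modes.* In the lower bounds we specify $f$ on $[0,1/2]$. The remaining mass is placed on a multiple of a fixed smooth density supported in $[1/2,1]$.

Divide $[0,1/2]$ into $m=\lceil n^{1/(\beta+1)}\rceil$ intervals of length $3\rho$, where $\rho=1/(6m)$. On the middle third of each, place a translate of $\rho^\beta\phi(\cdot/\rho)$, where $\phi$ is a smooth density supported in $[0,1]$. Set $f=0$ on the outer thirds. Then $f\in\Sigma$ for $B\ge B_0$. Each interval has mass $\rho^{\beta+1}\le1/(6n)$, so it is empty with probability at least $5/6$.

On an empty interval every kernel in (2.1) is monotone. Hence
$$\hat f(x)\le\hat f(x-\rho)+\hat f(x+\rho)$$
for $x$ in its middle third. Thus $\hat f$ puts at least as much mass on the outer thirds as on the middle third. The $L_1$ error on that interval is therefore at least $\rho^{\beta+1}$, whatever the weights and bandwidths. Summing over the intervals,
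$$E\inf\|\hat f-f\|_p\ge\tfrac56\,m\rho^{\beta+1}\gtrsim n^{-\beta/(\beta+1)} .$$

*A zero of the density.* Let $\chi(z)=\exp\{-(z-y)^2/(2\sigma^2)\}$. If $\sigma\ge1$ or $|y|\ge5$, then
$$\chi(1)+\chi(-1)\le11\chi(0)+\{\chi(2)+\chi(-2)\}/8. \tag{A.9}$$
Indeed, for $\sigma\ge1$ we have $\chi(\pm1)^2\le e\,\chi(0)\chi(\pm2)$. Hence $\chi(\pm1)\le2e\,\chi(0)+\chi(\pm2)/8$. For $\sigma<1$ and $y\ge5$, we have $\chi(-1)\le\chi(1)\le\chi(2)/16$. The case $y\le-5$ is symmetric.

Let $f(x)=(x-x_0)^2$ on a fixed neighborhood of $x_0=1/8$, cut off smoothly within $[0,1/4]$. Let $\rho$ be small. Suppose every kernel has bandwidth at least $\rho$ or has its center outside $I(x_0,6\rho)$.

Apply (A.9) with unit $\rho$ and origin $x_0+t\rho$, where $0\le t\le1/5$. It holds for every kernel, and hence for $\hat f$. For $f$, the left side exceeds the right by $\rho^2(1-9.25t^2)\ge\rho^2/2$. Integrating over $t$ gives $\int_{I(x_0,3\rho)}|\hat f-f|\gtrsim\rho^3$. By Hölder's inequality,
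$$\|\hat f-f\|_p\gtrsim\rho^{2+1/p}. \tag{A.10}$$
For $\rho=n^{-1/3}/7$, the interval $I(x_0,6\rho)$ has mass less than $1/(2n)$. It is empty with probability at least $1/2$. Hence $R_p^{\rm ad}(n)\gtrsim n^{-(2p+1)/(3p)}$.

*A common bandwidth.* Now let $\rho=n^{-p/(3p+1)}$ and $\lambda=1/(12n\rho)$, so that $\lambda\asymp\rho^{2+1/p}$. Keep the zero at $x_0$. Add a plateau $f=\lambda$ on $[0.3,0.45]$, cut off smoothly within $[1/4,1/2]$.

If the common bandwidth is at least $\rho$, then (A.10) gives an error $\gtrsim\lambda$.

Suppose it is less than $\rho$. Let $U$ be the set of $x\in[0.35,0.4]$ for which $I(x,3\rho)$ is empty. Its Lebesgue measure satisfies $E|U|\ge1/40$. For $x\in U$, moving a distance $\rho$ toward any center multiplies that kernel by at least $e^{5/2}>4$. Hence
$$\hat f(x)\le\{\hat f(x-\rho)+\hat f(x+\rho)\}/4 .$$
Since $f=\lambda$ at all three points, the three absolute errors sum to at least $\lambda/2$. The $L_1$ error on $[0,1]$ is then at least $\lambda|U|/6$.

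In both cases $\|\hat f-f\|_p\gtrsim\lambda|U|$. Thus $R_p^{\rm com}(n)\gtrsim n^{-(2p+1)/(3p+1)}$. ∎

### Proof of Theorem 3.1

Let $h$ be regular, $h_i=h(X_i)$ and $|u|\le1$. The constraints (3.1) give $\sum_iw_i\Pi V(X_i)=\int\Pi V\,dQ$. Therefore
$$\int u\,(\hat f-S_hQ)=\sum_iw_i(V-\Pi V)(X_i)-\int(V-\Pi V)\,dQ .$$
The total weight in $[\tau_j,\tau_{j+1})$ is at most $\int(\Lambda_j+\Lambda_{j+1})\,dQ$. This is at most the $Q$-mass of that cell and its adjacent cells. The only observation in an unbounded cell is $\tau_q$, where $V=\Pi V$.

Let $\Delta(y)$ be the supremum of $|V-\Pi V|$ over the cell containing $y$ and its adjacent cells. The display is then at most $4\int\Delta\,dQ$ in absolute value. We always have $\Delta\le2$, and Lemma A.4(a) applies when $D\le k/2$. Hence, for every sample,
$$\|\hat f-S_hQ\|_1\lesssim\int\min(1,D^2/k^2)\,dQ. \tag{A.11}$$

*Part (a).* Here $S_hQ=K_b*Q$ and $k\asymp b$. Let
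$$A(x)=\sup_{y\in I(x,r(x)/2)}\min\{1,D(y)^2/b^2\}.$$
Since $r\asymp b$, we have $\min(1,D^2/b^2)\lesssim K_b*A$. The right side of (A.11) is thus at most a constant times
$$\int A\,(K_b*Q)\le\|K_b*Q-f\|_1+\int Af .$$

Let $f(x)\ge3\varepsilon$ and $t\le r(x)/4$. Lay a grid of mesh $t$ on $I(x,r(x))$. If every complete open grid interval contains two knots, then $D\le4t$ throughout $I(x,r(x)/2)$. By (A.6), this fails with probability $\lesssim(b/t)e^{-qF(x)t/32}$. Consequently,
$$EA(x)\lesssim\int_0^\infty\frac t{b^2}\cdot\frac bt\,e^{-qF(x)t/32}\,dt+e^{-cqF(x)b}\lesssim\frac1{qF(x)b}=\frac{\varepsilon}{F(x)} .$$
The set $\{f<3\varepsilon\}$ contributes at most $3\varepsilon$ to $\int Af$. Thus $E\int Af\lesssim\varepsilon$, which proves (a).

*Part (b).* Write $G=g+\varepsilon$, $h=h_g$ and $k_g=\min(h_g,r_g)$. Inequalities (A.7) and (A.11) are deterministic, so they apply with $g$ in place of $f$. The density of $Q$ is at most $G$ and is within $2\varepsilon$ of $g$ in $L_1$. Since $S_h$ is an $L_1$ contraction,
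$$\|\hat f-f\|_1\lesssim\|g-f\|_1+\varepsilon+\int_0^1G\min(1,D^2/k_g^2). \tag{A.12}$$

It remains to remove $g$ from the last integral. Let $\mathcal A$ be the set of $y\in[0,1]$ such that $|f-g|\le G(y)/10$ on $I(y,r_g(y))$.

Suppose $y\in[0,1]\setminus\mathcal A$, and let $m$ be the maximum of $|f-g|$ on that interval. Then $m>G(y)/10\ge\varepsilon/10$. By (A.1), $|(f-g)'|\lesssim m/r_g(y)$ on the interval. Hence
$$G(y)\lesssim\frac1{r_g(y)}\int_{I(y,r_g(y))}|f-g| .$$
Inequality (A.2), applied to $g$, gives $\int_{[0,1]\setminus\mathcal A}G\lesssim\|f-g\|_1$.

Suppose $y\in\mathcal A$. Then $0.4G(y)\le F\le2.1G(y)$ on $I(y,r_g(y))$. By (A.1), $|f'|\lesssim F(y)/r_g(y)$ there, so $r_f(y)\gtrsim r_g(y)$.

For the reverse inequality we may assume $r_g(y)<r_f(y)$, and hence $r_g(y)<b$. Then $G$ oscillates by at least $G(y)/2$ on $I(y,r_g(y))$, and $F$ oscillates by at least $0.3G(y)$. Lemma A.1(i) for $f$ forces $r_g(y)\gtrsim r_f(y)$.

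Thus $G\asymp F$ and $r_g\asymp r_f$ on $\mathcal A$. Under either bandwidth law this gives $k_g\asymp k_f$ on $\mathcal A$. The integral in (A.12) is therefore $\lesssim\|f-g\|_1+\|Z\|_1$, where $Z$ is formed from $f$ alone. Lemma A.4(b) gives $E\|Z\|_1\lesssim\varepsilon$. ∎

### Proof of Theorem 4.1

*Upper bounds.* Write $N=N(\delta)$ at the minimizing $\delta$. Let $\tilde K$ be a bounded, compactly supported kernel with integral one and vanishing moments of orders $1,\dots,s$. When $\beta\le2$ we may instead take $\tilde K=K$.

For $a\le1$, put $\tilde f=\tilde K_a*\hat Q$. Its bias has $L_p$ norm $\lesssim\delta+a^\beta$. We have $\sum_{l'}\omega(l,l')^2\le e/N$. Together with the bound on the joint densities, this gives
$$\operatorname{var}\tilde f(x)\lesssim\Big(\frac1{nNa}+\frac{\varrho^2}n\Big)\exp\{-c\operatorname{dist}(x,[0,1])^2\}.$$
Since $p\le2$,
$$(E\|\tilde f-f_l\|_p^p)^{1/p}\lesssim\delta+a^\beta+(nNa)^{-1/2}+\varrho n^{-1/2}. \tag{A.13}$$
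The choice $a=(nN)^{-1/(2\beta+1)}$ proves the upper bound in (i).

For (ii) and (iii), choose admissible weights and bandwidths that minimize $\|\hat f-\tilde f\|_p$ to within $1/n$. A countable dense set of parameters makes the choice measurable. The triangle inequality gives
$$\|\hat f-f_l\|_p\le2\|\tilde f-f_l\|_p+\inf_{w,h}\Big\|\sum_iw_iK_{h_i}(\cdot-X_i(l))-f_l\Big\|_p+\frac1n .$$
Theorem 2.1 completes these bounds.

For the empirical likelihood estimators, let $p=1$. Choose $2\le q\le n$ so that $\varepsilon\asymp\psi+n^{-\beta/(\beta+1)}$.

If $\beta\le2$, note that $b\gtrsim(nN)^{-1/(2\beta+1)}$. Inequality (A.13) with $\tilde K=K$ and $a=b$ gives $E\|K_b*\hat Q-f_l\|_1\lesssim\varepsilon$. Theorem 3.1(a) applies. Every knot has positive $\hat Q$-mass because $\omega(l,l)>0$, so the empirical likelihood weights exist by Remark 3.1.

If $\beta>2$, take a finite $\varepsilon$-net of $\Sigma$ in $L_1$, with elements in $\Sigma$. Let $g$ be the element closest to the estimator $\tilde f$ used for (i). Then $E\|g-f_l\|_1\lesssim\varepsilon$, and Theorem 3.1(b) applies. The density of $Q$ is positive on $[0,1]$, so the empirical likelihood weights again exist.

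*Lower bounds.* Let $\psi_0$ be the minimum in the definition of $\psi$, and now put $\delta=\psi_0/2\le1/2$. The definition of $\psi_0$ implies $nN(\delta)\le\delta^{-(2\beta+1)/\beta}$.

Let $f_0$ be a smooth density supported in $[0,1]$ and bounded below on $[1/4,3/4]$. Put $m=\lceil\delta^{-1/\beta}\rceil$. In that interval place disjoint translates $\phi_1,\dots,\phi_m$ of $\phi(m\,\cdot)$, where $\phi\ne0$ is smooth, integrates to zero and is supported in $[0,1/2]$. For $\sigma\in\{-1,1\}^m$, let the locations be independent, with
$$f_{l'}=f_0+c_0m^{-\beta}\{1-d(l,l')/\delta\}_+\sum_j\sigma_j\phi_j .$$
These laws belong to the model when $c_0$ is small. Changing one sign gives a Kullback–Leibler divergence of order at most
$$nN(\delta)\,c_0^2\,m^{-2\beta-1}\le c_0^2 .$$
The $L_1$ distance at $l$ is a constant times $m^{-\beta-1}$ for each differing sign. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives a risk $\gtrsim m^{-\beta}\gtrsim\psi_0$.

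For the common shock, let $\xi_1,\dots,\xi_n$ be i.i.d. signs with mean $\theta\in\{0,\ n^{-1/2}/4\}$. Given $\xi_i$, let the locations in year $i$ be independent with density $f_0+c_0\varrho\,\xi_i\phi_0$, where $\phi_0=\phi(\cdot-1/4)$.

Every marginal density equals $f_0+c_0\varrho\theta\phi_0$. Each joint density differs from the product of its marginals by $c_0^2\varrho^2(1-\theta^2)\phi_0(x)\phi_0(y)$. Both laws therefore belong to the model. Their total variation distance is bounded away from one, even if the signs are observed. Le Cam's two-point bound gives a risk $\gtrsim\varrho n^{-1/2}$.

This proves (i), and the lower bound $\psi$ in (ii) and (iii). Finally, take independent locations that share an arbitrary density in $\Sigma$. The definitions of $R_p^{\rm ad}(n)$ and $R_p^{\rm com}(n)$ give the remaining lower bounds. ∎
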